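# OPTIMAL REGRET ENVELOPES UNDER A FIXED EXACT-EVALUATION BUDGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When only $B$ of $n$ candidates can be evaluated exactly, a model can be trained on an envelope: a loss that upper-bounds the regret of the best verified candidate. Recent work derived two such envelopes, including the QualityHit loss. We determine how tight a convex envelope can be. With deterministic verification, every convex envelope overstates the optimal regret by almost the whole utility range on some distribution. With randomized verification, we construct envelopes of dimension at most $n^k$ that lie below both earlier envelopes at every score vector. As the pool grows, their worst-case gap is exactly optimal among all convex envelopes of dimension $o((n/\log n)^{k+1})$. This gap is $(1-1/B)^B$ for $k=1$ and $\exp(-\Theta(1+k^2/B))$ for every $k<B$. It tends to $1/e$ when $k=o(\sqrt B)$ and to zero when $k=\omega(\sqrt B)$. Already for pools of size polynomial in $B$, the dimension needed for a gap $\delta\in[2^{-B},1/3]$ is $n^{\Theta(\sqrt{B\log(1/\delta)})}$.

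## 1 INTRODUCTION

A screening pipeline scores a large pool cheaply, evaluates a few candidates exactly, and keeps the best of them. Anonymous (2026) calls this bounded exact-verification retrieval. The main theorem of that paper bounds the regret $R_B$ of the $B$ highest-scoring candidates by two losses:

$$R_B\le \mathcal U^{(B)}_{\rm top}\le \mathcal L^{(B)}_{\rm hit}.$$

The second loss, QualityHit, is convex in the predicted probabilities and is used for training. The resulting learning guarantee contains an additive term, the smallest expected loss minus the smallest expected regret. More data does not reduce this term.

The term can be as large as the regret scale itself. Suppose exactly one candidate is useful, and it is uniformly distributed over $B$ known positions. Verifying those positions gives zero regret. Yet Jensen's inequality shows that every score vector satisfies

$$\mathbb E\,\mathcal L^{(B)}_{\rm hit}\ge\frac{\log B}{\log(B+1)},$$

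which exceeds $0.94$ at $B=8$.

We therefore ask for the smallest worst-case gap of any convex envelope with a given number of model outputs. The answer is the value of a game. An adviser knows which candidates are good and proposes $B$ of the pool, but no $k$ of the proposals may reveal anything about the good set. The adviser's largest advantage over a fixed list is exactly the optimal gap with $n^k$ outputs, in the limit of large pools.

The contributions are:

- **A barrier for deterministic verification.** Every convex envelope with a deterministic rule has gap at least $1-1/\binom nB$, in any dimension.
- **An optimal hierarchy.** Allowing a randomized rule, we construct convex envelopes that lie below $\mathcal U^{(B)}_{\rm top}$ and attain the optimal limiting gap at every polynomial dimension. The lower bound assumes no smoothness, symmetry or computational restriction.
- **A threshold at $k\asymp\sqrt B$.** We determine the logarithm of the optimal gap up to absolute constants. The gap stays near $1/e$ until the dimension reaches $n^{\Theta(\sqrt B)}$, and then decays exponentially in $k^2/B$.

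Section 3 defines envelopes and their gap. Section 4 states the results, and Section 5 gives the losses that attain them. All proofs are in Appendix A.

## 2 RELATED WORK

**Verification and best-of-$B$ objectives.** The setting, the threshold decomposition of regret and the envelope viewpoint come from Anonymous (2026). The first level of our hierarchy is the known max@$B$ objective for independent draws (Tang et al., 2025; Walder & Karkhanis, 2025). Jolly & Xavier (2026) study sampling without replacement, and Mahajan et al. (2026) use a separate policy for each draw. Our comparison with the logarithmic loss uses the harmonic expansion emphasized by Tajwar et al. (2026). The first-level objective is thus not new. Our contribution is its optimality among convex envelopes, together with the higher levels.

**Coverage and convex rounding.** Expected maximum utility is a coverage function, for which the ratio $1-(1-1/B)^B$ is classical (Nemhauser et al., 1978). Dughmi et al. (2011) introduced rounding rules whose expected value is concave. Barman & Fawzi (2018) show that the same ratio governs non-signaling assistance in channel coding, a close relative of our game at $k=1$. We identify the dimension at which convex envelopes pass this ratio.

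**Dimension of surrogates and relaxations.** Convex calibration dimension measures the cost of exact consistency (Ramaswamy & Agarwal, 2016). For the Jaccard loss, Zhang (2026) proves an exponential lower bound for exact calibration and polynomial upper bounds at fixed tolerance. Chan et al. (2016) and Lee et al. (2015) prove that standard hierarchies are optimal among small linear and semidefinite relaxations of constraint satisfaction problems. Feldman et al. (2015) bound the dimension of convex relaxations through statistical queries. Our theorem is in the spirit of these results, with dimension as the only resource and a sharp exponent. Its proof uses the pattern-matrix encoding of Sherstov (2011). The passage from an $L_p$ bound to a Hilbert-space dimension count is related to rigidity arguments for lacunary systems (Malykhin, 2022).

**Approximate inclusion–exclusion.** The scale $\sqrt B$ is familiar from Linial & Nisan (1990), from the approximate degree of OR (Buhrman et al., 1999; de Wolf, 2008), and from secret sharing with bounded indistinguishability (Bogdanov et al., 2016). Those results compare two distributions on a single union event. We need a distribution for every possible good set, all with the same low-order marginals, that together outperform every fixed list. Our construction adapts the square interpolation nodes of Špalek (2008) and uses the standard device of multiplying dual polynomials to add their degrees.

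## 3 BUDGETED VERIFICATION AND CONVEX ENVELOPES

Fix integers $n>B\ge2$. Logarithms are natural. Utilities are normalized to $a\in[0,1]^n$, with $a^\star=\max_i a_i$ and quality sets $H_t=\{i:a_i\ge t\}$.

A *list* is a tuple $S\in[n]^B$. Repeated entries are allowed, since replacing them by new candidates can only help. Let ${\rm miss}(S,H)$ be $1$ if no entry of $S$ lies in $H$, and $0$ otherwise. The regret of $S$ is

$$R(S;a)=a^\star-\max_b a_{S_b}=\int_0^{a^\star}{\rm miss}(S,H_t)\,dt. \tag{1}$$

For a law $\pi$ on lists, ${\rm miss}(\pi,H)$ and $R(\pi;a)$ denote expectations. For scores $s\in\mathbb R^n$, $R_B(s;a)$ is the regret of the top $B$ candidates under a fixed tie rule.

**The earlier envelopes.** Let $p={\rm softmax}(s)$. Let $P^\downarrow_{t,j}$ be the sum of the $j$ largest probabilities in $H_t$, and put $\phi_c(z)=\min\{\frac{\log z}{\log c},\frac{1-z}{1-c}\}$. Theorem 2 of Anonymous (2026) states that $R_B\le\mathcal U^{(B)}_{\rm top}\le\mathcal L^{(B)}_{\rm hit}$, where

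$$\mathcal U^{(B)}_{\rm top}(s;a)=\int_0^{a^\star}\min_{1\le j\le|H_t|}\phi_{j/(j+B)}(P^\downarrow_{t,j})\,dt,\qquad
\mathcal L^{(B)}_{\rm hit}(s;a)=\int_0^{a^\star}\frac{-\log p(H_t)}{\log(1+B/|H_t|)}\,dt.$$

**Convex envelopes.** A *convex envelope of dimension $d$* has three parts:

- a convex set $\mathcal K$ of reports, of affine dimension $d$;
- a rule $\psi$ mapping each report to a law on lists;
- a finite loss $\mathcal L(u;a)$, convex in $u$, with $R(\psi(u);a)\le\mathcal L(u;a)$ for all $u\in\mathcal K$ and all $a$.

QualityHit is a convex envelope on the open simplex, with a deterministic rule. The *gap* of a loss is

$${\rm gap}(\mathcal L)=\sup_\nu\Big[\inf_{u}\mathbb E_{a\sim\nu}\mathcal L(u;a)-\min_S\mathbb E_{a\sim\nu}R(S;a)\Big], \tag{2}$$

where $\nu$ ranges over finitely supported laws. Here $\nu$ represents the uncertainty about utilities that remains after the cheap features are seen. The gap of an envelope is nonnegative. Write $\Gamma_{n,B}(d)$ for the infimum of the gap over convex envelopes of dimension at most $d$.

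## 4 FROM VALID ENVELOPES TO OPTIMAL ENVELOPES

We first show that the verification rule must be randomized. We then determine what randomized rules can achieve.

### 4.1 Envelope–decision separation

**Proposition 1 (Deterministic rules force a large gap).** *Every convex envelope with a deterministic rule has gap at least $1-1/\binom nB$. Moreover,*

$${\rm gap}(\mathcal L^{(B)}_{\rm hit})\ge\frac{\log n}{\log(B+1)}-1,\qquad {\rm gap}(\mathcal U^{(B)}_{\rm top})\ge\frac{\log(B/2)}{\log(B+1)}.$$

Thus no other convex loss repairs the top-$B$ rule. The tighter, nonconvex loss $\mathcal U^{(B)}_{\rm top}$ also has gap at least $1-o(1)$ as $B$ grows.

### 4.2 A hierarchy of optimal envelopes

A *$k$-private scheme* consists of a finite alphabet $\Sigma$, a law $\nu$ on nonempty sets $H\subseteq\Sigma$, and laws $\pi_H$ on $\Sigma^B$. We require that the marginal of $\pi_H$ on any set of at most $k$ positions does not depend on $H$. The *advantage* of the scheme is

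$$\min_{S\in\Sigma^B}\mathbb E_{H\sim\nu}\,{\rm miss}(S,H)-\mathbb E_{H\sim\nu}\,{\rm miss}(\pi_H,H). \tag{3}$$

Let $\Delta_{B,k}\in[0,1]$ be the supremum of the advantage over all $k$-private schemes. It does not depend on $n$.

**Theorem 2 (Optimal verification-regret envelopes).** *Let $B\ge2$ and $k\ge1$ be integers.*

*(a) For every $n>B$ there is a convex envelope $(\mathcal K_k,\psi_k,\mathcal L_k)$ of dimension at most $n^k$ with the following properties. Every score vector $s$ has a report $u(s)$ such that, for all $a$,*

$$R(\psi_k(u(s));a)\le\mathcal L_k(u(s);a)\le\mathcal U^{(B)}_{\rm top}(s;a)\le\mathcal L^{(B)}_{\rm hit}(s;a). \tag{4}$$

*Every list $S$ has a report $u_S$ such that, for all $a$,*

$$\mathcal L_k(u_S;a)\le R(S;a)+\Delta_{B,k}\,a^\star. \tag{5}$$

*In particular, ${\rm gap}(\mathcal L_k)\le\Delta_{B,k}$.*

*(b) If $d_n=o\big((n/\log n)^{k+1}\big)$, then $\liminf_{n\to\infty}\Gamma_{n,B}(d_n)\ge\Delta_{B,k}$.*

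*Consequently, for every real $\kappa\ge1$,*

$$\lim_{n\to\infty}\Gamma_{n,B}(n^\kappa)=\Delta_{B,\lfloor\kappa\rfloor}.$$

The optimal gap is therefore a step function of the dimension exponent. The next theorem gives the heights of the steps.

**Theorem 3 (Size of the optimal gap).** *We have $\Delta_{B,1}=(1-1/B)^B$, and $\Delta_{B,k}=0$ for $k\ge B$. There are absolute constants $c,C>0$ such that, for $1\le k<B$ and $\tau=k^2/B$,*

$$\max\big\{e^{-1}-C\tau^{1/4},\ e^{-C(1+\tau)}\big\}\ \le\ \Delta_{B,k}\ \le\ e^{-1-c\tau}. \tag{6}$$

*Hence, as $B\to\infty$, $\Delta_{B,k}\to1/e$ if and only if $k=o(\sqrt B)$, and $\Delta_{B,k}\to0$ if and only if $k=\omega(\sqrt B)$.*

The lower bounds need only polynomially large pools, at the cost of a constant factor in the exponent.

**Corollary 4 (Dimension needed for a target gap).** *There are absolute constants $C_0,B_0$ such that the following hold whenever $n\ge B^{C_0}$.*

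*(a) For $1\le k<B$, $\Gamma_{n,B}(n^{k/4})$ satisfies the lower bound in (6), with $C+1$ in place of $C$.*

*(b) For $B\ge B_0$ and $2^{-B}\le\delta\le1/3$, the least dimension of a convex envelope with gap at most $\delta$ is $n^{\Theta(\sqrt{B\log(1/\delta)})}$.*

### 4.3 What optimality does and does not imply

With one output per candidate, the gap falls from the unbounded value of QualityHit to $(1-1/B)^B<1/e$. For large pools, no convex envelope with $n^{1.99}$ outputs improves this constant. For large budgets, no fixed polynomial number of outputs improves $1/e$ by a constant.

The first inequality in (4) concerns the expected regret of a randomized rule. It does not bound the regret of the unperturbed top-$B$ prefix. Proposition 1 shows that a convex envelope with a small gap cannot do so.

Optimality refers to the worst-case gap (2). An envelope designed for a particular distribution may be tighter on that distribution.

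## 5 TRAINING OBJECTIVES

The envelopes of Theorem 2 are built from two losses.

**Independent-draw loss.** For $k=1$, the report is a probability vector $p$ on $[n]$. The rule draws $B$ candidates independently from $p$, and

$$\mathcal L_1(p;a)=\int_0^{a^\star}(1-p(H_t))^B\,dt.$$

One can instead add independent standard Gumbel noise $\zeta$ to the scores and verify the top $B$. This samples without replacement from $p={\rm softmax}(s)$ (Kool et al., 2019). The result has the law of the first $B$ distinct values in an independent sequence, and these include the first $B$ draws. Hence $\mathbb E_\zeta R_B(s+\zeta;a)\le\mathcal L_1(p;a)$.

**Marginal loss.** For $2\le k\le B$, let $\mathcal M_k$ be the polytope of $k$-position marginals of exchangeable laws on $[n]^B$. For $v\in\mathcal M_k$, define

$$\mu_H(v)=\min\{{\rm miss}(\pi,H):\pi\text{ is exchangeable with marginal }v\},$$

$$\mathcal L^{\rm mar}_k(v;a)=\int_0^{a^\star}\big(\mu_{H_t}(v)+\Delta_{B,k}\big)\,dt.$$

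The constant $\Delta_{B,k}$ does not affect the minimizers. Appendix A.2 provides a rule for which this loss is an envelope.

**Combined loss.** For $2\le k\le B$, the report is $(\theta p,(1-\theta)v)$ with $\theta\in[0,1]$, and

$$\mathcal L_k=\theta\,\mathcal L_1(p;a)+(1-\theta)\,\mathcal L^{\rm mar}_k(v;a).$$

The rule mixes the two rules with the same weights. For $k>B$ we use level $B$.

**Corollary 5 (Population transfer).** *Let $(x,a)$ be a random pair of features and utilities. Let $\mathfrak R^\star$ be the least expected regret of a measurable map from features to lists. For a measurable report map $f$, put $\mathfrak L_k(f)=\mathbb E\mathcal L_k(f(x);a)$, and let $\mathfrak L_k^\star$ be its infimum over all such maps. Then*

$$\mathbb E\,R(\psi_k(f(x));a)-\mathfrak R^\star\le\mathfrak L_k(f)-\mathfrak L_k^\star+\Delta_{B,k}\,\mathbb E a^\star.$$

For unrestricted predictors, this replaces the uncontrolled additive term in Theorem 15 of Anonymous (2026) by $\Delta_{B,k}\mathbb Ea^\star$. No realizability assumption is needed.

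## 6 LIMITATIONS

The results concern dimension, not running time. The first level is inexpensive, but we give no efficient method for optimizing over $\mathcal M_k$ or for decoding its reports. Improving the ratio $1-1/e$ for maximum coverage by a constant is NP-hard (Feige, 1998). We report no experiments.

The lower bounds apply to convex losses that dominate regret pointwise. They do not cover nonconvex losses, or calibrated surrogates that are not envelopes. Finally, (6) identifies the threshold and the exponential rate, but for small $\tau$ it only places $e^{-1}-\Delta_{B,k}$ between orders $\tau$ and $\tau^{1/4}$.

## 7 CONCLUSION

The gap of a regret envelope determines how much its minimization guarantees. For convex envelopes, a small gap requires randomized verification. With randomization and large pools, the best gap with $n^k$ outputs is the largest advantage of a $k$-private scheme. Independent sampling is optimal below quadratic dimension, and a constant improvement over $1/e$ costs $n^{\Theta(\sqrt B)}$ outputs.

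## AI USE STATEMENT

An AI system developed the results and wrote this paper. The proofs have not been formally verified.

## A PROOFS

Besides standard convexity and probability facts, we use two published results.

**Hypercontractivity** (O'Donnell, 2014, Chapter 10, General Hypercontractivity Theorem). Give $\mathbb Z_N^r$ the uniform measure. Let $T_\rho$ multiply each character with $j$ nonzero frequency coordinates by $\rho^j$. If $q>2$ and $0\le\rho\le(q-1)^{-1/2}N^{-1/2+1/q}$, then $\|T_\rho F\|_2\le\|F\|_{q/(q-1)}$ for every real function $F$. In particular, this holds for $\rho=(qN)^{-1/2}$.

**Approximation of OR** (Buhrman et al., 1999; de Wolf, 2008; in symmetrized form). There is an absolute constant $C_1\ge2$ with the following property. For $2^{-B}\le\varepsilon\le1/3$, some univariate polynomial $Q$ of degree at most $C_1\sqrt{B\log(1/\varepsilon)}$ satisfies $|Q(x)-\mathbf 1\{x=0\}|\le\varepsilon$ for $x=0,\dots,B$.

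### A.1 Proofs for envelope–decision separation

**Lemma 6 (One report for each list).** *Suppose a convex envelope has gap less than $g$. Then every list $S$ has a report $u_S$ with $\mathcal L(u_S;\mathbf 1_H)\le{\rm miss}(S,H)+g$ for all nonempty $H\subseteq[n]$.*

**Proof overview.** If there is no such report, a separating hyperplane gives a distribution with gap at least $g$.

*Proof.* Consider the vectors $(z_H)$ for which some report $u$ satisfies $z_H\ge\mathcal L(u;\mathbf 1_H)-{\rm miss}(S,H)$ for all nonempty $H$. They form a convex set. If the claim fails, this set is disjoint from the open convex set $\{z:z_H<g\text{ for all }H\}$.

A separating functional must have nonnegative coefficients, so it can be normalized to a law $\nu$. Then $\inf_u\mathbb E_\nu\mathcal L(u;\mathbf 1_H)\ge\mathbb E_\nu{\rm miss}(S,H)+g$. Since $R(S;\mathbf 1_H)={\rm miss}(S,H)$, the gap is at least $g$, a contradiction. □

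**Proof overview.** At the average of the reports from Lemma 6, the loss is small on every large set, but a deterministic rule misses one such set. The other two bounds follow from Jensen's inequality.

*Proof of Proposition 1.* Take $g$ larger than the gap. Let $\bar u$ be the average of $u_S$ over all $B$-element subsets $S$, each listed in some order. Choose a $B$-element set containing the list $\psi(\bar u)$, and let $H$ be its complement. Exactly one $B$-element set misses $H$. The envelope property and convexity give

$$1\le\mathcal L(\bar u;\mathbf 1_H)\le\binom nB^{-1}+g.$$

Let $g$ decrease to the gap.

For QualityHit, let the only useful candidate have utility $1$ and be uniform on $[n]$. The expected loss is $-\frac1n\sum_i\log p_i/\log(B+1)\ge\log n/\log(B+1)$, and the optimal regret is at most $1$.

For $\mathcal U^{(B)}_{\rm top}$, let that candidate be uniform on $[B]$, so the optimal regret is $0$. Put $c=1/(B+1)$. For $z\le c$, both branches of $\phi_c(z)$ are at least $1$. For $z\ge c$, convexity of $-\log$ makes the logarithmic branch the smaller one. In both cases $\phi_c(z)\ge-\log(z+c)/\log(B+1)$. The average of $p_i+c$ over $i\in[B]$ is at most $2/B$, so Jensen's inequality gives the claim. □

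### A.2 Construction of the envelopes

**Proof overview.** The series for $-\log z$ compares the first level with the earlier envelopes. At higher levels, the laws attaining $\mu_H(v)$ form a private scheme. The minimax theorem replaces them by a single law at cost $\Delta_{B,k}$.

*Proof of Theorem 2(a).* **Level one.** The loss $\mathcal L_1$ is convex in $p$. By (1), it equals the expected regret of $B$ independent draws.

Let $u(s)=p={\rm softmax}(s)$. Fix $t$ and $1\le j\le|H_t|$, and write $z=P^\downarrow_{t,j}\le p(H_t)$ and $c=j/(j+B)$. Since $-\log c\le\log(B+1)\le\sum_{i=1}^B1/i$,

$$-\log z=\sum_{i\ge1}\frac{(1-z)^i}{i}\ge(1-z)^B(-\log c).$$

Also $(1-z)/(1-c)\ge(1-z)^B$. Hence $\phi_c(z)\ge(1-p(H_t))^B$. Minimizing over $j$ and integrating gives $\mathcal L_1\le\mathcal U^{(B)}_{\rm top}$. The last inequality in (4) is the earlier one, obtained by taking $j=|H_t|$ and the logarithmic branch.

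Let $u_S$ be the empirical distribution of $S$. It gives mass at least $1/B$ to every set that $S$ hits. Thus (5) holds with the constant $(1-1/B)^B$. This constant equals $\Delta_{B,1}$ by Theorem 3, whose proof does not use Theorem 2.

**Higher levels.** Let $2\le k\le B$. Each $\mu_H$ is convex, because mixing laws mixes their marginals and their miss probabilities.

Fix $v\in\mathcal M_k$, and for each nonempty $H$ choose $\pi_H$ attaining $\mu_H(v)$. With any law $\nu$, these form a $k$-private scheme on $[n]$. Therefore

$$\max_\nu\min_S\ \mathbb E_\nu[{\rm miss}(S,H)-\mu_H(v)]\le\Delta_{B,k}.$$

The finite minimax theorem gives a law $\psi(v)$ with

$${\rm miss}(\psi(v),H)\le\mu_H(v)+\Delta_{B,k}\quad\text{for all nonempty }H.$$

Choosing the law of least Euclidean norm makes $\psi$ semialgebraic, hence measurable. By (1), $\mathcal L^{\rm mar}_k$ is a convex envelope for this rule.

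If $v_S$ is the marginal of a uniformly random reordering of $S$, then $\mu_H(v_S)\le{\rm miss}(S,H)$. Integrating gives (5) for $\mathcal L^{\rm mar}_k$.

The positively homogeneous extension of a convex function is convex, so the combined loss is a convex envelope. The reports $(p,0)$ give (4), and the reports $(0,v_S)$ give (5). An exchangeable marginal has $\binom{n+k-1}{k}$ distinct coordinates, and the report has total mass one. The dimension is therefore at most

$$n-1+\binom{n+k-1}{k}\le n-1+\frac{n^{k-1}(n+1)}2\le n^k.$$

For $k>B$, level $B$ suffices because $\Delta_{B,k}=\Delta_{B,B}$. □

*Proof of Corollary 5.* The expected regret is at most $\mathfrak L_k(f)$. Applying (5) to $x\mapsto u_{S(x)}$, for any measurable list map $S(\cdot)$, gives $\mathfrak L^\star_k\le\mathfrak R^\star+\Delta_{B,k}\mathbb Ea^\star$. Combine the two inequalities. □

### A.3 From private schemes to arbitrary convex envelopes

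**Lemma 7 (Dimension lower bound).** *Suppose a $k$-private scheme on $N$ symbols has advantage $A$. For $n\ge BN$ and an integer $d\ge0$, put*

$$m=\Big\lfloor\frac n{BN}\Big\rfloor,\qquad q=3+\log(d+1),\qquad\eta=(d+1)\Big(\frac{qN}m\Big)^{k+1}.$$

*Then $\Gamma_{n,B}(d)\ge A-5\eta^{1/6}$.*

**Proof overview.** We assign symbols to candidates using a random key, and linearize the loss at a report that does not depend on $H$. This gives a nonnegative matrix of rank at most $d+1$. Hypercontractivity and a dimension count show that, on most lists, this matrix cannot distinguish $\pi_H$ from the average law.

*Proof.* We may assume that $\eta<1$, and hence $qN<m$. Take an envelope of dimension at most $d$. We may also assume that its gap is less than $1$. Fix $g\le1$ larger than the gap, take the reports $u_S$ of Lemma 6, and put $\varepsilon=\eta^{1/6}$.

**Step 1: encoding.** Identify the alphabet with $\mathbb Z_N$. Label $BmN$ of the candidates by triples $(b,i,z)\in[B]\times[m]\times\mathbb Z_N$. A key $y\in\mathbb Z_N^{B\times m}$ gives candidate $(b,i,z)$ the symbol $y_{b,i}+z$. The remaining candidates get the symbol $0$. Let $H^y$ be the nonempty set of candidates whose symbol lies in $H$.

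Below, $y$ is uniform, and $S$ is uniform over lists of the form $((b,i_b,z_b))_{b\le B}$. Let $t_y(S)\in\mathbb Z_N^B$ be the vector of symbols of $S$. It is uniform when either $y$ or $S$ is held fixed. Norms and inner products are taken over $y$.

Put $\pi=\mathbb E_\nu\pi_H$, and define densities with respect to the uniform law on $\mathbb Z_N^B$ by

$$f=\varepsilon+(1-\varepsilon)N^B\pi,\qquad f_H=\varepsilon+(1-\varepsilon)N^B\pi_H.$$

The report $\bar u_y=\mathbb E_S[f(t_y(S))\,u_S]$ does not depend on $H$. Since $f>0$, it lies in the relative interior of the convex hull of these $u_S$.

**Step 2: linearization.** Fix $H$. On that hull, $\mathcal L(\cdot\,;\mathbf 1_{H^y})$ has an affine minorant $\ell_y$ that is tight at $\bar u_y$. Set $F_S(y)=1+g-\ell_y(u_S)$. The matrix $(F_S(y))$ has rank at most $d+1$. Lemma 6 and tightness give

$$F_S(y)\ge1-{\rm miss}(t_y(S),H)\ge0, \tag{7}$$

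$$\mathbb E_S[f(t_y(S))F_S(y)]=1+g-\mathcal L(\bar u_y;\mathbf 1_{H^y})\le2. \tag{8}$$

Since $f\ge\varepsilon$, we have $\mathbb E_SF_S(y)\le2/\varepsilon$ for every $y$. In particular, $\mathbb E_S\|F_S\|_1\le2/\varepsilon$.

Among the rows $S\mapsto F_S(y)$, choose a basis of the row space with maximal volume. By Cramer's rule, every row is a combination of these at most $d+1$ rows with coefficients in $[-1,1]$. Hence $\mathbb E_S\|F_S\|_\infty\le2(d+1)/\varepsilon$. Using $\|F\|_{q/(q-1)}\le\|F\|_1^{1-1/q}\|F\|_\infty^{1/q}$ and Hölder's inequality over $S$,

$$\mathbb E_S\|F_S\|_{q/(q-1)}\le\frac2\varepsilon(d+1)^{1/q}\le\frac{2e}\varepsilon. \tag{9}$$

**Step 3: dimension count.** Let $w=f_H-f$ and $w_S(y)=w(t_y(S))$. Let $\omega$ be a primitive $N$th root of unity, and expand $w(t)=\sum_\xi\hat w(\xi)\omega^{\xi\cdot t}$. Write $|\xi|$ for the number of nonzero coordinates of $\xi$. We have $|\hat w(\xi)|\le2$, and privacy gives $\hat w(\xi)=0$ for $|\xi|\le k$.

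Put $\rho=(qN)^{-1/2}$ and $v_S=T_\rho^{-1}w_S$. Then

$$v_S=\sum_{|\xi|>k}\hat w(\xi)\,\rho^{-|\xi|}\,\omega^{\xi\cdot z}\,\chi_{\xi,i},\qquad\chi_{\xi,i}(y)=\omega^{\sum_b\xi_by_{b,i_b}}.$$

For a real function $\varphi$, averaging $\langle\varphi,v_S\rangle^2$ over $z$ removes the cross terms between different $\xi$. A given character of $y$ equals $\chi_{\xi,i}$ for at most one $\xi$, and then for a fraction $m^{-|\xi|}$ of the vectors $i$. Parseval's identity gives

$$\mathbb E_S\langle\varphi,v_S\rangle^2\le4\max_{j>k}(\rho^2m)^{-j}\|\varphi\|_2^2=4\Big(\frac{qN}m\Big)^{k+1}\|\varphi\|_2^2.$$

Let $\Pi$ be the orthogonal projection onto the span of all the functions $T_\rho F_S$. This span has dimension at most $d+1$. Summing over an orthonormal basis yields $\mathbb E_S\|\Pi v_S\|_2^2\le4\eta$.

Define $e_S=|\langle F_S,w_S\rangle|=|\langle T_\rho F_S,\Pi v_S\rangle|$. Hypercontractivity gives $e_S\le\|F_S\|_{q/(q-1)}\|\Pi v_S\|_2$. By (9) and Cauchy–Schwarz,

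$$\mathbb E_S\sqrt{e_S}\le\Big(\frac{2e}\varepsilon\cdot2\sqrt\eta\Big)^{1/2}=2\sqrt e\,\varepsilon\le4\varepsilon. \tag{10}$$

**Step 4: comparison.** For every $S$, (7) gives

$$\mathbb E_y[f_H(t_y(S))F_S(y)]\ge1-{\rm miss}(\pi_H,H)-\varepsilon.$$

Replacing $f_H$ by $f$ changes the left side by at most $e_S$ and keeps it nonnegative. The right side is at most $1$, so the bound loses at most $\min\{1,e_S\}\le\sqrt{e_S}$. Averaging over $S$ and using (8) and (10),

$$g\ge\mathbb E_y\mathcal L(\bar u_y;\mathbf 1_{H^y})-{\rm miss}(\pi_H,H)-5\varepsilon.$$

Now average over $H\sim\nu$. For each $y$, the symbols of a list drawn from $\psi(\bar u_y)$ have a law that does not depend on $H$. By the envelope property, $\mathbb E_\nu\mathcal L(\bar u_y;\mathbf 1_{H^y})$ is at least the first term of (3). Thus $g\ge A-5\varepsilon$. Let $g$ decrease to the gap. □

*Proof of Theorem 2(b).* Fix a $k$-private scheme. In Lemma 7 we have $m=\Theta(n)$ and $q=O(\log n)$, so $\eta\to0$. Take the supremum over schemes. The final limit in Theorem 2 follows from parts (a) and (b) with $k=\lfloor\kappa\rfloor$. □

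### A.4 Upper bounds on the advantage

**Lemma 8.** *For every $k\ge1$, $\Delta_{B,k}\le(1-1/B)^B$. For $2\le k<B$ and $\sigma=(k-1)^2/B$,*

$$\Delta_{B,k}\le\frac1{e+1-e^{-\sigma}}.$$

*If $k<B$ and $\tau=k^2/B\ge4C_1^2$, then $\Delta_{B,k}\le2e^{-\tau/C_1^2}$.*

**Proof overview.** We imitate the adviser without knowing $H$. Independent sampling does well when the adviser often hits $H$ more than once. Otherwise a Chebyshev polynomial shows that the adviser's average law does well.

*Proof.* Fix a scheme and put $\pi=\mathbb E_\nu\pi_H$. Let $p$ be the average of the one-position marginals of $\pi$. For any law $\psi$ that does not depend on $H$, the advantage is at most $\max_HD_H(\psi)$, where

$$D_H(\psi)={\rm miss}(\psi,H)-{\rm miss}(\pi_H,H).$$

Fix $H$. Let $X$ and $X'$ count the positions with entries in $H$ under $\pi_H$ and $\pi$, respectively. Since $\binom Xj$ is a sum of functions of $j$ positions, privacy gives

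$$\mathbb EQ(X)=\mathbb EQ(X')\quad\text{whenever }\deg Q\le k. \tag{11}$$

Put $r=\Pr(X\ge1)$ and $\delta=\mathbb E(X-1)_+$. Then $Bp(H)=\mathbb EX=r+\delta$, so

$$D_H(p^{\otimes B})=\Big(1-\frac{r+\delta}B\Big)^B-1+r\le\min\Big\{\Big(1-\frac1B\Big)^B,\ e^{-1-\delta}\Big\}.$$

The inequality holds because $(1-r/B)^B+r$ and $e^{-r-\delta}+r$ are nondecreasing in $r\in[0,1]$. This proves the first claim.

For the second, let $T$ be the Chebyshev polynomial of degree $k-1$. It satisfies $|T|\le1$ on $[-1,1]$, and $V:=T(1+2/B)\ge1+2\sigma$. Define

$$Q(x)=(x-1)\,\frac{V-T(1+2(1-x)/B)}{V-1}.$$

Then $Q(0)=0$, and the fraction lies in $[1,1+1/\sigma]$ for $1\le x\le B$. Thus

$$(x-1)_+\le Q(x)\le(1+1/\sigma)(x-1)_+\qquad(x=0,\dots,B).$$

Applying (11) to $x$ and to $Q$ gives $D_H(\pi)=\mathbb E(X'-1)_+-\delta\le\delta/\sigma$. For $\psi=(1-\theta)p^{\otimes B}+\theta\pi$, it follows that

$$D_H(\psi)\le(1-\theta)e^{-1-\delta}+\theta\min\{1,\delta/\sigma\}.$$

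The right side is convex for $\delta\in[0,\sigma]$ and decreasing afterwards. With $\theta=(1-e^{-\sigma})/(e+1-e^{-\sigma})$, it equals $1/(e+1-e^{-\sigma})$ at both $\delta=0$ and $\delta=\sigma$.

For the last claim, $\varepsilon=e^{-\tau/C_1^2}$ lies in $[2^{-B},1/3]$. The polynomial approximating OR with this error has degree at most $k$. By (11), $D_H(\pi)\le2\varepsilon$. □

### A.5 Private schemes with large advantage

Throughout this subsection, $H$ is a uniformly random $h$-element subset of $[N]$, with $1\le h\le N-B$. Every fixed list misses $H$ with probability at least

$$\prod_{i=0}^{B-1}\Big(1-\frac h{N-i}\Big)\ge\Big(1-\frac h{N-B}\Big)^B. \tag{12}$$

All constants in $O(\cdot)$ are absolute.

**Lemma 9 (Interpolation with a small first moment).** *For integers $L\ge2$ and $K\ge1$, let $\Lambda=\{1,L\}\cup\{L^2i^2:1\le i\le K\}$. There are nonzero numbers $\alpha_\ell$ such that $Q(0)=\sum_{\ell\in\Lambda}\alpha_\ell Q(\ell)$ whenever $\deg Q\le K+1$, and*

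$$\sum_\ell\ell|\alpha_\ell|\le2+O(1/L),\qquad\sum_\ell\ell^2|\alpha_\ell|=O(LK).$$

**Proof overview.** We use Lagrange weights. The nodes $1$ and $L$ carry almost all of the first moment.

*Proof.* There are $K+2$ nodes, so $\alpha_\ell=\prod_{\ell'\ne\ell}\ell'/(\ell'-\ell)$ satisfies the identity. For $0\le x\le1/2$, we have $\prod_i(1-x/i^2)\ge1-\pi^2x/6>1/6$, so the reciprocal of this product is $1+O(x)$. Hence

$$|\alpha_1|=\frac L{L-1}\prod_{i=1}^K\Big(1-\frac1{L^2i^2}\Big)^{-1},\qquad L|\alpha_L|=\frac L{L-1}\prod_{i=1}^K\Big(1-\frac1{Li^2}\Big)^{-1}$$

are both $1+O(1/L)$. For $\ell=L^2i^2$,

$$|\alpha_\ell|=\frac{L}{(\ell-1)(\ell-L)}\prod_{j\ne i}\frac{j^2}{|j^2-i^2|}=\frac{L}{(\ell-1)(\ell-L)}\cdot\frac{2(K!)^2}{(K-i)!\,(K+i)!}\le\frac{8L}{\ell^2}.$$

Summing gives both estimates. □

**Lemma 10 (Cluster scheme).** *In the setting of Lemma 9, put $M=L^2K^2$ and fix an integer $J\ge1$. Choose numbers $\lambda_\ell>0$ such that either $\lambda_\ell\ge|\alpha_\ell|$ for all $\ell$, or $J=1$ and $\lambda_\ell\ge-\alpha_\ell$ for all $\ell$. For $j\in[J]$, $\ell\in\Lambda$ and $i\in[N]$, let $Z_{j,\ell,i}$ be independent Poisson variables with mean $\lambda_\ell/h$. Set*

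$$Y_i=\sum_{j,\ell}\ell Z_{j,\ell,i},\qquad W=\sum_iY_i.$$

*Then there is a $JK$-private scheme on $N+1$ symbols with advantage at least*

$$\Big(1-\frac h{N-B}\Big)^B-\Pr(W>B-JM).$$

**Proof overview.** The list is built from clusters of repeated symbols, arranged in $J$ independent layers. Given $H$, we change the density to remove the configurations with no cluster in $H$, provided enough of the list remains free. Interpolation shows that low-order marginals are unchanged.

*Proof.* Add a padding symbol $0$, which never belongs to $H$. If $W\le B$, arrange $Y_i$ copies of each symbol $i$ and $B-W$ copies of $0$ in uniformly random order. If $W>B$, use the all-zero list. We regard $Z_{j,\ell,i}$ as the number of clusters in layer $j$ with size $\ell$ and symbol $i$.

Fix $H$ and define

$$f_j=\begin{cases}1&\text{if layer }j\text{ has no cluster with symbol in }H,\\-\alpha_\ell/\lambda_\ell&\text{if it has exactly one such cluster, of size }\ell,\\0&\text{otherwise.}\end{cases}$$

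Put

$$G=\mathbf 1\Big\{\sum_{i\notin H}Y_i\le B-JM\Big\}\prod_{j=1}^Jf_j.$$

Either assumption on $\lambda$ gives $G\le1$. Also, $G\ne0$ implies $W\le B$, since each layer then contributes at most $M$ entries from $H$.

We claim that

$$\mathbb E[G\,Q(Y)]=0\quad\text{for every polynomial }Q\text{ of total degree at most }JK. \tag{13}$$

Let $Y^{(j)}\in\mathbb Z^H$ be the contribution of layer $j$ to the coordinates in $H$, and let $\mathbf e_i$ denote the unit vectors. For a polynomial $P$ of degree at most $K$, Lemma 9 gives

$$\mathbb E[f_jP(Y^{(j)})]=e^{-\sum_\ell\lambda_\ell}\Big(P(0)-\frac1h\sum_{i\in H}\sum_\ell\alpha_\ell P(\ell\mathbf e_i)\Big)=0.$$

Condition on the counts outside $H$, and expand $Q$ into monomials in $Y^{(1)},\dots,Y^{(J)}$. Each monomial has degree at most $K$ in some layer. Independence of the layers proves (13).

Taking $Q=1$ shows that $1-G$ is a probability density. Let $\pi_H$ be the law of the list when the counts are reweighted by this density.

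To check privacy, fix $r\le\min\{JK,B\}$ positions and a word containing $r_i$ copies of each symbol $i$. Given counts with $W\le B$, the word occurs at those positions with probability

$$\frac{\prod_{i=0}^N(Y_i)_{r_i}}{(B)_r},$$

where $Y_0=B-W$ and $(x)_r$ is the falling factorial. This is a polynomial of degree at most $r$ in $Y$. Since $G$ vanishes when $W>B$, (13) shows that reweighting leaves the probability of the word unchanged. The unweighted law does not depend on $H$, so the scheme is $JK$-private.

Finally, suppose that $W\le B-JM$ and the list misses $H$. Then no cluster has its symbol in $H$, so $G=1$ and the density is zero. On any other miss, either $W>B$, or all clusters lie outside $H$ and their total size exceeds $B-JM$. In both cases $G=0$ and the density is one. Hence ${\rm miss}(\pi_H,H)\le\Pr(W>B-JM)$. Combine this with (12). □

**Lemma 11 (Lower bounds on the advantage).** *There is an absolute constant $C$ such that, for $1\le k<B$, some $k$-private scheme on at most $2B^2$ symbols has advantage at least the left side of (6).*

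**Proof overview.** One layer with large $L$ gives advantage near $1/e$. Using $O(1+\tau)$ layers with $L=2$ gives the exponential bound. A parity construction covers the range in which the layers do not fit.

*Proof.* In Lemma 10,

$$\mathbb EW=\frac{JN}h\sum_\ell\ell\lambda_\ell,\qquad{\rm Var}\,W=\frac{JN}h\sum_\ell\ell^2\lambda_\ell,\qquad\mathbb Ee^{W/M}\le e^{2\mathbb EW/M}. \tag{14}$$

The last bound follows from the Poisson moment generating function and $e^x-1\le2x$ on $[0,1]$.

**The bound near $1/e$.** By enlarging $C$, we may assume that $L=\lfloor\tau^{-1/4}\rfloor$ exceeds a large absolute constant. Note that $B\ge k^2L^4$. Take

$$J=1,\qquad K=k,\qquad\lambda_\ell=(-\alpha_\ell)_++|\alpha_\ell|/L.$$

Interpolation of $Q(x)=x$ gives $\sum\ell\alpha_\ell=0$. Therefore, for an absolute constant $C_2>0$,

$$\sum_\ell\ell\lambda_\ell=\Big(\frac12+\frac1L\Big)\sum_\ell\ell|\alpha_\ell|\le1+\frac{C_2}L.$$

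Choose $N=B^2$ and $h=\lceil B(1+C_2/L)/(1-2/L)\rceil$. Then $h=B(1+O(1/L))$ and $B\le h\le N-B$. We have

$$\mathbb EW\le B-2B/L,\qquad M\le B/L^2,\qquad{\rm Var}\,W=O(BLk).$$

Chebyshev's inequality gives $\Pr(W>B-M)=O(L^3k/B)=O(1/L)$. Also $(1-h/(N-B))^B\ge e^{-1}-O(1/L)$. The advantage is thus at least $e^{-1}-O(\tau^{1/4})$.

**The exponential bound.** Take $L=2$ and $\lambda_\ell=|\alpha_\ell|$. By Lemma 9, an absolute integer $A\ge1$ bounds $\sum\ell\lambda_\ell$ for all $K$. Put $D=2112A$ and $J=\lceil D\tau\rceil$.

Suppose first that $J\le B/D$. Take $K=\lceil k/J\rceil$, $N=B^2$ and $h=8AJB$. Then $JK\ge k$, and

$$JM=4JK^2\le\frac{8k^2}J+8J\le\frac B{132A},\qquad\mathbb EW\le\frac B8,\qquad\frac h{N-B}\le\frac{16AJ}B\le\frac12.$$

Thus $(1-h/(N-B))^B\ge e^{-32AJ}$. By (14) and Markov's inequality,

$$\Pr(W>B-JM)\le\Pr(W>B/2)\le e^{-B/(4M)}\le e^{-33AJ}.$$

The advantage is at least $e^{-32AJ}-e^{-33AJ}\ge e^{-33AJ}$.

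Suppose instead that $J>B/D$. Take $N=4B$ and $h=2B$. Let $\pi_H$ be uniform on lists with an odd number of entries in $H$. Any $B-1$ positions are uniform, and the list always hits $H$. By (12), the advantage is at least $3^{-B}\ge3^{-DJ}$.

Since $J\le1+D\tau$, both cases give $e^{-O(1+\tau)}$. □

### A.6 Proofs for the optimal gap and dimension

**Proof overview.** Lemmas 8 and 11 give (6). A list with exactly one good entry gives the value at $k=1$.

*Proof of Theorem 3.* If $k\ge B$, all the laws $\pi_H$ coincide, so no scheme has positive advantage.

For $k=1$, take $N=Bh$ and a uniform $h$-element set $H$. Choose a position uniformly and fill it with a uniform element of $H$. Fill the other positions with uniform elements outside $H$. Each position is then uniform on $[N]$, and the list always hits $H$. Letting $h\to\infty$ in (12) gives $\Delta_{B,1}\ge(1-1/B)^B$. Lemma 8 gives equality.

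The lower bound in (6) is Lemma 11. For the upper bound, apply Lemma 8 in three ranges.

- If $k=1$, then $(1-1/B)^B\le e^{-1-\tau/2}$.
- If $\tau\ge4C_1^2$, then $2e^{-\tau/C_1^2}\le e^{-1-\tau/(2C_1^2)}$.
- Otherwise $\tau/4\le\sigma\le4C_1^2$. On this range, $\log(e+1-e^{-\sigma})-1$ is at least a positive absolute constant times $\sigma$.

The two limit statements follow from (6) and the case $k\ge B$. □

**Proof overview.** The schemes of Lemma 11 have small alphabets, so the error in Lemma 7 is negligible for pools of polynomial size.

*Proof of Corollary 4.* (a) Apply Lemma 7 with $N\le2B^2$ and $d=\lfloor n^{k/4}\rfloor$. For sufficiently large $C_0$, we have $qN/m=O(B^6\log n/n)\le n^{-1/2}$. Hence

$$\eta\le2n^{k/4-(k+1)/2}\le n^{-k/4}.$$

Since $1/B\le\tau\le k$, enlarging $C_0$ makes the error $5n^{-k/24}$ at most $\min\{\tau^{1/4},\frac12e^{-C(1+\tau)}\}$. Both lower bounds therefore hold with $C'=C+1$.

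(b) For the upper bound, use Theorems 2(a) and 3 with $k=\lceil\sqrt{B\log(1/\delta)/c}\,\rceil$.

For the lower bound, take $k=\lfloor c_1\sqrt{B\log(1/\delta)}\rfloor$, where $c_1>0$ is a small absolute constant with $c_1^2\le1/(2C')$. For large $B_0$ we have $1\le k<B$, and $\tau\le c_1^2\log(1/\delta)$.

If $\log(1/\delta)>2C'$, then $e^{-C'(1+\tau)}>\delta$. Otherwise $\tau\le2C'c_1^2$, and a small enough $c_1$ gives $e^{-1}-C'\tau^{1/4}>1/3\ge\delta$. In both cases, part (a) shows that a gap of at most $\delta$ requires dimension greater than $n^{k/4}$. □
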